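# A Short Convergence Proof for Polyhedral Annexation in Global Optimization

Claude

*Autonomous unpublished manuscript*

**Abstract.** We give a short elementary proof of Tuy's convergence theorem for the polyhedral annexation algorithm, started from a polytope, on problems with the Generalized Rank $k$ Property. The theorem says that the point returned by a finite run, or any cluster point of the incumbents of an infinite run, is a global minimizer. The idea is to compare two cuts at the finitely many vertices of the initial polytope. Convergence then follows from the fact that every real sequence has a monotone subsequence, together with one separating hyperplane. No theorem on outer approximation is used, and the cut vectors need not be bounded.

**Key words.** Polyhedral annexation, Generalized Rank $k$ Property, cutting planes, global optimization.

## 1. Introduction

Many nonconvex problems can be solved through a sequence of easy subproblems, each of which optimizes a weighted sum of a few functions. The weights are chosen adaptively, and one has to explain why the process cannot miss the global minimum.

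EXAMPLE 1. A product $f_1(x)\cdots f_p(x)$ of positive convex functions may have many local minima on a compact convex set. Yet minimizing $\sum_j u_jf_j(x)$ over that set is a convex program for every $u\ge0$.

Tuy [1] described a large class of such problems by the Generalized Rank $k$ Property and gave a polyhedral annexation algorithm for it. At iteration $h$ the algorithm selects a vertex $v^h$ of a polytope of weights. The corresponding subproblem supplies a vector $t^h$, and the cut $\langle v,t^h\rangle\le1$ removes $v^h$. The main theorem of [1], stated in its Section 4, asserts that this algorithm converges.

The proof in [1] is a sketch, which refers to a similar proof by Tuy and Al-Khayyal [2]. It identifies $t^h$ as a subgradient of a convex function $g$ and applies a convergence theorem for outer approximation from [3] to the cluster points of $\{v^h\}$. It then deduces $g(v^h)\downarrow1$ and takes polars of an infinite intersection.

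The standard argument behind such outer approximation theorems goes back to Cheney and Goldstein [4] and Kelley [5]. In the present notation it reads

$$\langle v^i,t^i\rangle-1\le\langle v^i-v^j,t^i\rangle\le|v^i-v^j|\,|t^i|\qquad(i<j).\tag{1}$$

This is enough when $\{t^h\}$ is bounded. However, the hypotheses of the theorem do not imply boundedness (see Example 2), so (1) proves only a special case.

Our aim is to prove the whole theorem directly. We subtract the cuts instead of the weights:

$$\langle v^j,t^j\rangle-1\le\langle v^j,t^j-t^i\rangle\le\max_{v\in V_1}\langle v,t^j-t^i\rangle\qquad(i<j),\tag{2}$$

where $V_1$ is the vertex set of the initial polytope. The right side involves only finitely many real sequences $\langle v,t^h\rangle$. Each is bounded above, because the subproblem with weight $v$ has a solution, and this one-sided bound suffices. The outer approximation theorem, the cluster points of $\{v^h\}$, the continuity of $g$ and the limit of polars all drop out.

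The ingredients are classical. Comparing two iterations is the idea of [4, 5]. Passing to a subsequence of the generated constraints is familiar, under compactness assumptions, from semi-infinite programming [6]. Our use of monotone subsequences is the usual proof of Dickson's lemma [7], applied to real numbers. Averkov [8] used that lemma in cutting plane theory for a different purpose, the finite generation of closures. Our separation step is the polarity argument of [1], applied to a single set. What we contribute is the use of (2) to reduce the theorem to these facts. For background on the method see [9, 10], and for related finite algorithms under linear constraints see [11].

Sections 2 and 3 recall the hypotheses and the algorithm. Section 4 contains the proof, followed by comments on unbounded cuts and on deeper cuts. Section 5 treats composite objective functions.

## 2. Generalized Rank $k$ Property

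Let $G\subset R^n$ be closed and let $f$ be continuous on an open set containing $G$. The problem is

$$(P)\qquad\text{minimize } f(x)\quad\text{subject to}\quad x\in G.$$

The polar of a set $C\subset R^p$ is $C^*=\{v:\langle v,t\rangle\le1\ \ \forall t\in C\}$.

DEFINITION 1 ([1, Definition 2]). Problem $(P)$ has the *Generalized Rank $k$ Property* if there are a mapping $\varphi:R^n\to R^p$ $(p\le n)$, closed convex sets $\tilde C_\gamma\subset R^p$ indexed by $\gamma\in f(G)$, and a $q\times p$ matrix $A$ of rank $k$ such that:

(i) $\tilde C_\gamma\supset\tilde C_{\gamma'}$ whenever $\gamma<\gamma'$, and $f(x)\ge\gamma$ is equivalent to $\varphi(x)\in\tilde C_\gamma$;

(ii) the cone $K=\{t:At\le0\}$ lies in the recession cone of each $\tilde C_\gamma$;

(iii) for each $v\in K^*=\{A^Tu:u\in R^q_+\}$, a maximizer of $\langle v,\varphi(x)\rangle$ over $x\in G$ can be computed efficiently.

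REMARK 1. The proof uses only (i), for $x\in G$, and the existence of the maximizers in (iii). Condition (ii) serves to lower the dimension in which the algorithm works. We do not assume that $G$ is bounded or convex, or that $\varphi$ is continuous.

## 3. How the Algorithm Works

Let $x^0,\bar x^1\in G$ satisfy $f(x^0)>f(\bar x^1)$. Put

$$t(x)=\varphi(x)-\varphi(x^0),\qquad C_\gamma=\tilde C_\gamma-\varphi(x^0).$$

For $x\in G$ and $\gamma\in f(G)$, condition (i) gives

$$f(x)\ge\gamma\iff t(x)\in C_\gamma.\tag{3}$$

For $v\in K^*$ define

$$g(v)=\max\{\langle v,t(x)\rangle:x\in G\}.\tag{4}$$

This function is finite by (iii), and it is convex because it is a maximum of linear functions.

ALGORITHM 1 ([1, Section 3]).

*Initialization.* Put $\gamma_1=f(\bar x^1)$ and take a polytope $S_1$ with $C_{\gamma_1}^*\subset S_1\subset K^*$.

*Iteration* $h=1,2,\ldots$

*Step 1.* Let $V_h$ be the vertex set of $S_h$. For each $v\in V_h$ not treated before, compute $g(v)$ and a maximizer $x(v)$ in (4).

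*Step 2.* Choose $v^h$ maximizing $g$ over $V_h$. If $g(v^h)\le1$, stop and return the incumbent $\bar x^h$.

*Step 3.* Put $x^h=x(v^h)$ and $t^h=t(x^h)$. The new incumbent $\bar x^{h+1}$ is $x^h$ if $f(x^h)<\gamma_h$, and $\bar x^h$ otherwise. Put $\gamma_{h+1}=f(\bar x^{h+1})=\min\{\gamma_h,f(x^h)\}$.

*Step 4.* Pass to the next iteration with

$$S_{h+1}=S_h\cap\{v:\langle v,t^h\rangle\le1\}.\tag{5}$$

## 4. Convergence and Related Issues

### (I) CONVERGENCE

PROPOSITION 1. *If $w$ belongs to every polytope $S_h$ produced by Algorithm 1, then $g(w)\le1$.*

*Proof.* Since $g$ is convex and $w\in\operatorname{conv}V_h$, we have $g(w)\le g(v^h)$ for every $h$. This settles the case where the algorithm stops.

Suppose it does not stop, and let $i<j$. Then $\langle v^j,t^j\rangle=g(v^j)$ by Step 3, $\langle v^j,t^i\rangle\le1$ by (5), and $v^j\in S_1=\operatorname{conv}V_1$. Hence

$$g(w)-1\le\langle v^j,t^j-t^i\rangle\le\max_{v\in V_1}\big(\langle v,t^j\rangle-\langle v,t^i\rangle\big).\tag{6}$$

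Every real sequence has a monotone subsequence and $V_1$ is finite. So there are indices $h_1<h_2<\cdots$ along which $\langle v,t^h\rangle$ is monotone for each $v\in V_1$. Each of these monotone sequences is bounded above by $g(v)$, so it is either nonincreasing or convergent. In both cases its increments are eventually at most any given $\varepsilon>0$. Taking $i=h_\nu$ and $j=h_{\nu+1}$ in (6), with $\nu$ large, gives $g(w)-1\le\varepsilon$. As $\varepsilon$ is arbitrary, $g(w)\le1$. ∎

THEOREM (Tuy [1]). *Let $(P)$ have the Generalized Rank $k$ Property. If Algorithm 1 stops, it returns a global minimizer. If it does not stop, every cluster point of $\{\bar x^h\}$ is a global minimizer. In particular, an incumbent that is never replaced is a global minimizer.*

*Proof.* Let $\hat x$ be the returned point or a cluster point of $\{\bar x^h\}$. Since $G$ is closed, $\hat x\in G$. Since $f$ is continuous and $\{\gamma_h\}$ is nonincreasing, $\gamma:=f(\hat x)\le\gamma_h$ for all $h$. The closed convex set $C_\gamma$ therefore contains $C_{\gamma_1}$. By (3) it also contains $0=t(x^0)$ and every $t^h$, because $f(x^0)>\gamma_1$ and $f(x^h)\ge\gamma_{h+1}$.

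Suppose that $f(x)<\gamma$ for some $x\in G$. Then $t(x)\notin C_\gamma$ by (3). A point outside a nonempty closed convex set can be strictly separated from it [12, Section 11], so there are $a\in R^p$ and $\beta\in R$ with

$$\langle a,t\rangle<\beta<\langle a,t(x)\rangle\qquad\forall t\in C_\gamma.$$

Taking $t=0$ shows that $\beta>0$. The vector $w=a/\beta$ thus lies in $C_\gamma^*\subset C_{\gamma_1}^*\subset S_1$, and it satisfies every cut because $t^h\in C_\gamma$. So $w$ belongs to every $S_h$. But $g(w)\ge\langle w,t(x)\rangle>1$, contrary to Proposition 1. ∎

The proof of the Theorem is complete and does not depend on anything below.

### (II) THE CUT VECTORS MAY BE UNBOUNDED

The next example shows that the bound on $|t^h|$ needed in (1) cannot be derived from Definition 1.

EXAMPLE 2. Let $n=p=3$, let $\varphi$ be the identity, and let $A=I$, so that $K^*=R^3_+$. Take $f(x)=-x_1$, $\tilde C_\gamma=\{t:-t_1\ge\gamma\}$ and

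$$G=\{0,e,y^1,y^2,\ldots\},\qquad e=(1,0,0),\qquad y^m=\Big(1-\frac1{m^2},\ \frac2m,\ -m\Big).$$

The set $G$ is closed, and (i) and (ii) are clear. For $v\ge0$, the numbers $\langle v,y^m\rangle$ tend to $-\infty$ if $v_3>0$ and to $\langle v,e\rangle$ if $v_3=0$. In both cases the maximum in (iii) is attained. It is easy to compute, since $\langle v,y^m\rangle$ is a concave function of $1/m$.

Start from $x^0=0$ and $\bar x^1=e$. Then $C_{\gamma_1}^*$ is the segment $[0,e]$, and we may take $S_1=[0,1]^3$. Fix $m$ and let $a=(1,1/m,0)$. For all $r\ge1$,

$$\langle a,y^r\rangle=1+\frac1{m^2}-\Big(\frac1m-\frac1r\Big)^2.$$

Hence $\beta=\sup\{\langle a,x\rangle:x\in G,\ x\ne y^m\}$ satisfies $1\le\beta<\langle a,y^m\rangle$. The point $w=a/\beta\in S_1$ has $g(w)>1$, so by Proposition 1 some cut removes it. Only the cut with $t^h=y^m$ can do so. Thus every $y^m$ occurs among the $t^h$, and $\{t^h\}$ is unbounded however ties are broken.

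### (III) DEEPER CUTS

In [1, Section 4(IV)] the cut in (5) is strengthened to $\langle v,t^h\rangle\le1/\theta_h$, where $\theta_h\ge1$ is a number with $\theta_ht^h\in C_{\gamma_{h+1}}$. Both proofs above remain valid. The stronger cut implies the original one, which is all that (6) requires. The vector $w$ in the proof of the Theorem satisfies the stronger cut, because $\theta_ht^h\in C_{\gamma_{h+1}}\subset C_\gamma$.

REMARK 2. After the theorem, [1] also outlines a modified algorithm that starts from an unbounded polyhedron. That modification is not part of the theorem, and we make no claim about it.

## 5. Applications

In the first class of applications in [1], the objective is $f=\psi\circ\varphi$, where $\psi$ is continuous and quasiconcave on a closed convex set $T\supset\varphi(G)$, and

$$\tilde C_\gamma=\{t\in T:\psi(t)\ge\gamma\}.\tag{7}$$

Example 1 is of this kind, with $\varphi=(f_1,\ldots,f_p)$, $\psi(t)=t_1\cdots t_p$, $T=R^p_+$ and $A=-I$. For such problems the same proof gives convergence of the values, even if the incumbents have no cluster point.

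PROPOSITION 2. *Let $f=\psi\circ\varphi$ be as above, and let $(P)$ have the Generalized Rank $k$ Property with the sets (7). If Algorithm 1 does not stop, then $\gamma_h\to\inf\{f(x):x\in G\}$.*

*Proof.* Let $\gamma=\lim\gamma_h$. Clearly $\gamma\ge\inf_Gf$, so we may assume that $\gamma$ is finite. Formula (7) defines nested closed convex sets satisfying (3) at every real level, whether or not the level lies in $f(G)$. Since $\gamma\le\gamma_h$ for all $h$, the set $C_\gamma$ contains $C_{\gamma_1}$, $0$ and every $t^h$. The second paragraph of the proof of the Theorem now shows that no $x\in G$ has $f(x)<\gamma$. ∎
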